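# Approximating constraint satisfaction problems with rational objective function: a classification over all finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Fernandes and Wakabayashi showed that, under increasing constraints, an approximation algorithm for a linear cost yields one for a cost-to-benefit ratio. They noted that this fails for arbitrary constraints, because maximizing the benefit may already be hard. We prove that, in the following constraint satisfaction setting and up to polylogarithmic factors, this is the only obstacle. Fix a finite constraint language over any finite domain $D$ that can pin a variable to any value. The cost is a constant plus the weight of the violated constraints. The benefit is an arbitrary sum of nonnegative functions of at most $k$ variables, for a fixed $k\ge 2$. If the language has a Pixley polymorphism, we give a randomized $O(\log^{|D|}n)$-approximation for the ratio. Otherwise, the cost or the benefit alone cannot be approximated within $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasi-polynomial algorithms. When all constraints must hold and the cost is linear, we prove a second dichotomy, between a constant factor and the same lower bound.

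**Keywords** Approximation algorithms · Rational objective · Constraint satisfaction · Polymorphisms

**Mathematics Subject Classification** 68W25 · 90C27 · 08A70

## 1 Introduction

We study which constraints allow a ratio of two nonnegative objectives to be approximated. Megiddo [20] showed how to pass from exact linear optimization to exact ratio optimization. Hashizume et al. [14] did the same for approximation algorithms that accept negative coefficients. Correa, Fernandes and Wakabayashi [8] removed the need for negative coefficients when the constraints are *increasing*, that is, when supersets of feasible sets are feasible.

At the end of their paper, they asked whether the increasing property can be dropped, and found an obstacle. The ratio problem contains the maximization of its denominator, which may be as hard as maximum independent set. This leaves a more basic question: if the numerator and the denominator can each be approximated, can their ratio be approximated?

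Constraint satisfaction is a natural place to ask this, since one can hope to decide every type of constraint. It also contains the two best known ratio problems, densest subgraph and sparsest cut. We answer the question over every finite domain, for benefits that are arbitrary sums of local terms. The answer is yes at the level of polylogarithmic factors, and one algebraic condition identifies the approximable cases.

Earlier classifications concern a single sum. Khanna et al. [19] classified the approximability of Boolean problems. On larger domains, Takhanov [25] determined when a linear cost can be minimized exactly. Partial classifications of approximability were obtained by Jonsson, Kuivinen and Nordh [18] for maximization, and by Dalmau, Krokhin and Manokaran [10] for minimization. Ratio objectives have mostly been treated one problem at a time. For example, sparsest cut has an $O(\sqrt{\log n}\log\log n)$-approximation [2], and Bhaskara et al. [5] studied a ratio version of quadratic programming. We know of no earlier classification of the approximability of ratio objectives over general domains.

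Our main tool is a rounding theorem for all languages with a Pixley polymorphism. These include unique games, for which Gupta and Talwar [13] gave a logarithmic approximation of the violated weight. We use low-diameter decompositions, as they did. The new ingredient is a recursion that replaces each variable by variables over smaller domains, rounds those, and then reconstructs the original value. Even with a constant denominator, the resulting polylogarithmic approximation for this whole class appears to be new.

### 1.1 Organization of the paper

Section 2 defines the problems and states the results. Section 3 presents and analyzes the polylogarithmic approximation. Section 4 obtains a constant factor for linear costs. Section 5 proves the lower bounds, and Sect. 6 discusses what remains open.

## 2 Preliminaries

### 2.1 The setting

A *language* is a finite set $\Gamma$ of relations on a finite domain $D$. A *constraint* requires a tuple of variables to lie in a relation of $\Gamma$. A *pattern* $t$ assigns values to some of the variables, and $|t|$ is the number of those variables. We write $t\subseteq\sigma$ if the assignment $\sigma$ extends $t$. For fixed $\Gamma$ and $k$, we consider two problems.

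**RATIO$_k(\Gamma)$:** We are given $n\ge2$ variables and a list of constraints. Each constraint $C$ is either *mandatory* or has a cost $a_C$. We are also given a fixed cost $a_0$ and a benefit $b_t$ for each pattern with $|t|\le k$, including the empty pattern. All these numbers are nonnegative integers. Let
$$a(\sigma)=a_0+\sum_{C\text{ violated by }\sigma}a_C,\qquad b(\sigma)=\sum_{t\subseteq\sigma}b_t .$$
An assignment is *feasible* if it satisfies the mandatory constraints and $b(\sigma)>0$. Assuming that one exists, find a feasible $\sigma$ minimizing $a(\sigma)/b(\sigma)$.

**LINRATIO$_k(\Gamma)$:** The same, except that all constraints are mandatory and $a(\sigma)=a_0+\sum_x a_{x,\sigma(x)}$, for arbitrary nonnegative integers $a_{x,v}$.

Both problems have the form studied in [8], without the increasing property. The ground set consists of the patterns of bounded size, an assignment is represented by the patterns it extends, and $a$ and $b$ are nonnegative linear functions on this ground set.

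A *polymorphism* of $\Gamma$ is an operation on $D$ that, applied coordinatewise to tuples of any relation of $\Gamma$, returns a tuple of that relation. A ternary operation $p$ is *Maltsev* if
$$p(u,v,v)=p(v,v,u)=u\quad\text{for all }u,v.$$
It is *Pixley* if, in addition, $p(u,v,u)=u$. It is *conservative* if it always returns one of its arguments. We say that $\Gamma$ *has constants* if it contains the unary relation $\{v\}$ for every $v\in D$.

For example, the *discriminator* is defined by $p(u,v,w)=w$ if $u=v$, and $p(u,v,w)=u$ otherwise. It is a conservative Pixley operation that preserves all unary relations and all graphs of permutations. Applied letter by letter to words of a fixed length, it gives a Pixley operation that preserves every equation between a letter of one word and a letter of another.

Approximation algorithms may be randomized, with success probability at least $2/3$. Implicit constants depend on $\Gamma$ and $k$. We call a problem *strongly inapproximable* if, for every $\epsilon>0$, it has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

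### 2.2 A first approach

The usual method is to guess the optimal ratio $c$ and minimize $a-cb$. In [8], the negative coefficients of this function are handled by adding the corresponding elements to the solution. Here this is impossible, because two profitable patterns may contradict each other.

In fact, no method can be expected to preserve constant factors. Let $\Gamma$ consist of equality and the constants on $\{0,1\}$. Minimizing $a$ is a minimum cut problem. Maximizing $b$ under mandatory constraints has a constant-factor approximation: give each unpinned component a random value. Yet RATIO$_2(\Gamma)$ contains sparsest cut, which has no constant-factor approximation under the Unique Games Conjecture [7]. A recent preprint [21] establishes NP-hardness of every constant factor. A general transfer theorem must therefore allow a loss that grows with $n$.

### 2.3 Main results

**Theorem 1** *Let $\Gamma$ be a language with constants on a finite domain $D$, and let $k\ge2$.*

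(a) *If every relation of $\Gamma$ is a product of unary relations, then RATIO$_k(\Gamma)$ has a constant-factor approximation.*

(b) *If some relation is not such a product and $\Gamma$ has a Pixley polymorphism, then RATIO$_k(\Gamma)$ has an $O(\log^{|D|}n)$-approximation. Moreover, sparsest cut reduces to it with a loss of a factor 2.*

(c) *If $\Gamma$ has no Pixley polymorphism, then RATIO$_k(\Gamma)$ is strongly inapproximable. This already holds either for instances with constant numerator or for instances with constant denominator.*

The two special cases in (c) are the maximization of $b$ under mandatory constraints and the minimization of $a$. So the theorem answers the question of the introduction.

**Corollary 1** *Let $\Gamma$ have constants, let $k\ge2$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Then RATIO$_k(\Gamma)$ has a polylogarithmic approximation if and only if the minimization of $a$ and the maximization of $b$ both have one.*

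For linear costs, the intermediate case disappears.

**Theorem 2** *Let $\Gamma$ be any language on a finite domain, and let $k\ge2$. If $\Gamma$ has a conservative Pixley polymorphism, then LINRATIO$_k(\Gamma)$ has a constant-factor approximation. Otherwise it is strongly inapproximable.*

## 3 Approximating rational objectives

In this section and the next, an *algebra* is a finite set with a Pixley operation $p$. A *subalgebra* is a subset closed under $p$, and a *congruence* is an equivalence relation preserved by $p$. Products, subalgebras and quotients are again algebras. If $p$ is a polymorphism of $\Gamma$, the relations of $\Gamma$ are subalgebras of powers of $(D,p)$. We need two standard facts.

**Lemma 1**

(i) *Let $Q$ be a subalgebra of $A_1\times\dots\times A_r$. A tuple belongs to $Q$ if, for all $i,j$ (possibly equal), its entries in positions $i,j$ lie in the projection of $Q$ on those positions.*

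(ii) *Every nonempty subalgebra $R$ of $A\times A'$ has the form*
$$R=\{(v,w)\in B\times B':\ \varphi(v/\alpha)=w/\alpha'\},\tag{1}$$
*where $B,B'$ are its projections, $\alpha,\alpha'$ are congruences on them, and $\varphi:B/\alpha\to B'/\alpha'$ is an isomorphism.*

*Proof* The operation $p(u,p(u,v,w),w)$ is a majority operation, so (i) is the Baker–Pixley theorem [3]. For (ii), if $(v,w'),(v',w'),(v',w)\in R$, then applying $p$ gives $(v,w)\in R$. Hence $R$ is a disjoint union of complete bipartite graphs. Their sides define $\alpha$ and $\alpha'$, and $\varphi$ matches the two sides of each. All three are compatible with $p$ because $R$ is. □

We call $|B/\alpha|$ the *rank* of $R$.

Suppose that each variable $x$ takes values in its own algebra $A_x$. A *local distribution of level $K$* gives a probability distribution on the assignments to each set of at most $K$ variables, with consistent marginals. These are the points of a Sherali–Adams relaxation [23]. We write $\mu[E]$ for the probability that a local distribution $\mu$ gives to an event $E$, and reserve $\Pr$ for the choices of the algorithm.

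A pattern $t$, of any size, is *$\theta$-plausible* if $\mu[x=t(x),\,y=t(y)]\ge\theta$ for all variables $x,y$ of $t$, possibly equal.

**Theorem 3** *For every $s\ge1$ there are constants $C_s,c_s>0$ with the following property. Let $\mu$ be a local distribution of level 3 on $n\ge2$ variables whose algebras have at most $s$ elements, and let $0<\theta\le1$. One can sample in polynomial time an assignment $\sigma$ such that:*

(A) *for all variables $x,y$, possibly equal, and every subalgebra $R$ of $A_x\times A_y$,*
$$\Pr[(\sigma(x),\sigma(y))\notin R]\le C_s(\log n)^{s-1}\,\frac{\mu[(x,y)\notin R]}{\theta};$$

(B) *every $\theta$-plausible pattern $t$ satisfies $\Pr[t\subseteq\sigma]\ge c_s^{|t|}$.*

### 3.1 The algorithm

**Ordering the likely values.** Call each pair $(x,v)$ with $v\in A_x$ a *point*. The distance between $(x,v)$ and $(y,w)$ is the $\mu$-probability that exactly one of the events $x=v$ and $y=w$ occurs. Since $\mu$ has level 3, this is a pseudometric.

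For any $m$-point pseudometric and any $\Delta>0$, one can sample a partition into parts of diameter at most $\Delta$ that separates two points at distance $z$ with probability $O(z\log m/\Delta)$ [4,6]. We use this in the following routine, where $0<\rho\le1/s$.

LISTS$(\mu,\rho)$
1. choose $\eta$ uniformly in $[\rho/2,\rho]$
2. sample a partition of the points as above, with $\Delta=\rho/4$
3. give each part an independent uniform priority in $[0,1]$
4. **for** each $x$, let $L_x$ list the values $v$ with $\mu[x=v]\ge\eta$, by increasing priority of the part of $(x,v)$
5. **return** the lists $L_x$

Two values in $L_x$ give points at distance at least $\rho$, so they lie in different parts.

A list $L$ of elements of an algebra determines an ordering of the subalgebra it generates. Start with $L$. Find the lexicographically first triple of positions on which $p$ returns a new element, append that element, and repeat. An isomorphism that maps one list to another also maps the first ordering to the second.

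**Passing to smaller domains.** Let $s\ge2$, and suppose that a *default value* $d_x\in A_x$ has been chosen for each $x$. A *chart* of $x$ is a pair $(B,\alpha)$, where $B$ is a subalgebra of $A_x$ containing $d_x$, and $\alpha$ is a congruence on $B$ with fewer than $s$ classes. The number of charts of $x$ is at most a constant $M=M(s)$.

For each chart, create a variable $x_{B,\alpha}$ with algebra $B/\alpha$. We regard it as a function of $x$:
$$x_{B,\alpha}=\begin{cases}x/\alpha&\text{if }x\in B,\\ d_x/\alpha&\text{otherwise.}\end{cases}\tag{2}$$
Through (2), $\mu$ induces a local distribution $\mu'$ of level 3 on the new variables.

**The rounding.** Put $\rho_j=2^{-j}\theta/s$. Let $J$ be the least $j\ge0$ for which $\rho_j$ is at most every positive probability $\mu[x=v]$. Each call below uses fresh randomness.

ROUND$_s(\mu,\theta)$
1. **if** $s=1$ **then return** the only assignment
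2. $L^*\leftarrow$ LISTS$(\mu,\rho_0)$; let $d_x$ be the first entry of $L^*_x$
3. build the variables (2) and the local distribution $\mu'$
4. $\tau\leftarrow$ ROUND$_{s-1}(\mu',\theta)$
5. **for** $j\leftarrow0$ **to** $J$ **do** $L^j\leftarrow$ LISTS$(\mu,\rho_j)$; let $B_x^j$ be the ordered subalgebra generated by $L_x^j$
6. **for** each $x$, let $\ell(x)$ be the least $j$ such that some element of $B^j_x$ fits at level $j$
7. **for** each $x$, let $\sigma(x)$ be the first element of $B_x^{\ell(x)}$ that fits at level $\ell(x)$
8. **return** $\sigma$

Here $v\in B_x^j$ *fits at level $j$* if
$$v/\alpha=\tau(x_{B,\alpha})\quad\text{for every chart }(B,\alpha)\text{ of }x\text{ with }B\supseteq B_x^j .$$
As $j$ grows, less likely values become available and fewer charts have to be respected. Lemma 3 below shows that $\ell(x)$ exists.

**The main routine.** Let $r$ be the largest arity in $\Gamma$, let $K=\max\{3,k,r\}$, and let $N=O(n^k)$ be the number of patterns of size at most $k$. For $\beta>0$, let $P_\beta$ be the set of those patterns with $b_t<2\beta$. The linear program LP$(\beta)$ ranges over local distributions of level $K$ that violate each mandatory constraint with probability zero. It is
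$$\text{minimize}\quad a(\mu)=a_0+\sum_C a_C\,\mu[C\text{ is violated}]\qquad\text{subject to}\quad\sum_{t\in P_\beta}b_t\,\mu[t]\ge\beta .$$

MINRATIO
1. **for** each $\beta\in\{1,2,4,\dots\}$ with $\beta\le\sum_t b_t$ and LP$(\beta)$ feasible **do**
2. &emsp; $\mu\leftarrow$ an optimal solution of LP$(\beta)$
3. &emsp; **for** $i\leftarrow0$ **to** $\lceil\log_2 4N\rceil$ **do**
4. &emsp;&emsp; run ROUND$_{|D|}(\mu,2^{-i})$ a sufficiently large constant number of times
5. **return** the best feasible assignment found

### 3.2 Analysis of the running time

There are polynomially many linear programs, each of polynomial size. We take basic solutions, which have polynomial encoding length, so $J$ is polynomially bounded. The recursion in ROUND has constant depth, and each level multiplies the number of variables by at most a constant. The priorities amount to a random permutation. The other random real numbers are only compared with polynomially many rationals, so they can be replaced by discrete choices. Thus the algorithm runs in polynomial time.

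### 3.3 Analysis of the approximation ratio

**Lemma 2** *The output of LISTS$(\mu,\rho)$ has the following properties.*

(i) *Each $L_x$ is nonempty. It contains every $v$ with $\mu[x=v]\ge\rho$ and no $v$ with $\mu[x=v]<\rho/2$.*

(ii) *If $\pi:A_x\to A_y$ is a bijection and $z=\mu[y\ne\pi(x)]$, then $\pi(L_x)=L_y$, as ordered lists, except with probability $O(z\log n/\rho)$.*

(iii) *If $t$ is $\rho$-plausible, then with probability at least $2^{-s|t|}$ the list $L_x$ starts with $t(x)$ for every variable $x$ of $t$.*

*Proof* Part (i) holds because $\rho/2\le\eta\le\rho\le1/s$.

For (ii), the points $(x,v)$ and $(y,\pi(v))$ are at distance at most $z$, and their probabilities differ by at most $z$. The threshold separates them with probability at most $2z/\rho$, and the partition with probability $O(z\log n/\rho)$. If neither happens for any $v$, the lists correspond.

For (iii), call a part *good* if it contains a point $(x,t(x))$. Call it *bad* if it contains a point $(y,w)$, where $y$ is a variable of $t$ and $w\ne t(y)$. Two such points are at distance at least $\mu[x=t(x),y=t(y)]\ge\rho$, so no part is both good and bad. There are at most $s|t|$ good or bad parts. It suffices that the good ones get priority below $1/2$ and the bad ones above $1/2$. □

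We prove Theorem 3 by induction on $s$. The case $s=1$ holds with $C_1=c_1=1$. Let $s\ge2$, and put
$$\lambda=C_{s-1}(\log Mn)^{s-2}\ge1 .$$
For every outcome of $L^*$, the assignment $\tau$ satisfies (A) for $\mu'$ with factor $\lambda$, and (B) with constant $c_{s-1}$. The pair $(L^*,\tau)$ and the lists $L^0,\dots,L^J$ are mutually independent.

By Lemma 2(i),
$$B_x^0\subseteq\dots\subseteq B_x^J,\qquad\mu[x\notin B_x^j]\le2^{-j}\theta,\qquad\mu[x\notin B_x^J]=0.\tag{3}$$

**Lemma 3** *With probability 1, some element fits at level $J$. Moreover, $\Pr[\ell(x)>j]\le M^2\lambda\,2^{-j}$ for $0\le j\le J$.*

*Proof* Fix $L^*$ and $L^j$, and consider the charts $(B,\alpha)$ of $x$ with $B\supseteq B_x^j$. The map sending $v\in B_x^j$ to the tuple of its classes $v/\alpha$ in these charts is a homomorphism. Its image $Q$ is therefore a subalgebra of the product of their quotients. Some element fits at level $j$ exactly when the values of $\tau$ on these charts form a tuple of $Q$.

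If they do not, then by Lemma 1(i), $\tau$ violates one of at most $M^2$ binary projections of $Q$. Whenever $x\in B_x^j$, the variables (2) form a tuple of $Q$. So $\mu'$ violates each projection with probability at most $\mu[x\notin B_x^j]$. By induction, the probability that nothing fits is at most $M^2\lambda\,\mu[x\notin B_x^j]/\theta$. Now apply (3). □

*Proof of Theorem 3* We start with (B). Let $t$ be $\theta$-plausible, and fix $L^*$. Through (2), $t$ determines a pattern $t'$ on at most $M|t|$ new variables, and $t'$ is $\theta$-plausible for $\mu'$. Hence $t'\subseteq\tau$ with probability at least $c_{s-1}^{M|t|}$.

Independently, by Lemma 2(iii), with probability at least $2^{-s|t|}$ each $t(x)$ is the first entry of $L_x^0$. When both events occur, $t(x)$ fits at level 0 and is the first element of $B_x^0$, so $\sigma(x)=t(x)$. This proves (B) with $c_s=2^{-s}c_{s-1}^M$.

For (A), let $z=\mu[(x,y)\notin R]$. It suffices to bound the probability of violating $R$ by $O(\lambda z\log n/\theta)$. This is trivial if $z\ge\rho_0/2=\theta/(2s)$, so assume $z<\rho_0/2$. Then $R$ is nonempty and has the form (1).

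*Case 1: $R$ has rank less than $s$.* Let $j\le J$ be the largest index with $z<\rho_j/2$. Since $\mu[x\notin B]\le z$, every value of $x$ with probability at least $\rho_j/2$ lies in $B$. By Lemma 2(i), $d_x\in B$ and $B_x^j\subseteq B$. In particular, $(B,\alpha)$ is a chart of $x$.

If $\ell(x)\le j$, then $B_x^{\ell(x)}\subseteq B$, and so
$$\sigma(x)\in B\quad\text{and}\quad\sigma(x)/\alpha=\tau(x_{B,\alpha}).$$
The same holds for $y$ and $(B',\alpha')$. Therefore $\sigma$ can violate $R$ only if
$$\ell(x)>j,\qquad\text{or}\quad\ell(y)>j,\qquad\text{or}\quad\varphi(\tau(x_{B,\alpha}))\ne\tau(y_{B',\alpha'}).$$

The graph of $\varphi$ is a subalgebra, and $\mu'$ violates it with probability at most $z$. So the third event has probability at most $\lambda z/\theta$. If $j=J$, the first two have probability zero. If $j<J$, then $z\ge\rho_{j+1}/2$, that is, $2^{-j}\le4sz/\theta$. By Lemma 3, each of them then has probability at most $4sM^2\lambda z/\theta$.

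*Case 2: $R$ has rank $s$.* Then $R$ is the graph of an isomorphism $\pi:A_x\to A_y$. By Lemma 2(ii), $\pi(d_x)=d_y$ except with probability $O(z\log n/\theta)$.

Suppose that $\pi(d_x)=d_y$. Then $\pi$ matches the charts of $x$ with those of $y$ and induces isomorphisms between their quotients. Whenever $y=\pi(x)$, matched variables (2) correspond under these isomorphisms. This includes the case where both take their default values. By induction, the values of $\tau$ on all matched charts correspond, except with probability at most $M\lambda z/\theta$.

Suppose now that the defaults and the values of $\tau$ correspond, but $\sigma(y)\ne\pi(\sigma(x))$. Let $E_j$ be the event $\pi(L_x^j)\ne L_y^j$. We claim that $E_j$ occurs for $j=\min\{\ell(x),\ell(y)\}$. Otherwise, $\pi$ maps $B_x^j$ onto $B_y^j$, preserves their orderings, and maps the fitting elements onto the fitting elements. Then $\ell(x)=\ell(y)=j$ and $\sigma(y)=\pi(\sigma(x))$, a contradiction.

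By symmetry, it remains to bound
$$\sum_{j=0}^J\Pr[\ell(x)=j\text{ and }E_j].\tag{4}$$
If $\ell(x)=j\ge1$, then $B_x^j\ne B_x^{j-1}$. Hence some value $v$ satisfies $\rho_j/2\le\mu[x=v]<2\rho_j$. Each $v$ does so for at most two indices $j$, so (4) has at most $2s+1$ nonzero terms.

The event $\ell(x)\ge j$ is determined by $L^*$, $\tau$ and $L^0,\dots,L^{j-1}$, and so it is independent of $E_j$. By Lemmas 3 and 2(ii), each term of (4) is at most
$$\Pr[\ell(x)\ge j]\,\Pr[E_j]\ \le\ M^2\lambda\,2^{1-j}\cdot O\!\left(\frac{2^jz\log n}{\theta}\right)\ =\ O\!\left(\frac{\lambda z\log n}{\theta}\right).$$
This proves (A) and completes the induction. □

**Proposition 1** *If $\Gamma$ has a Pixley polymorphism, then MINRATIO is an $O(\log^{|D|}n)$-approximation for RATIO$_k(\Gamma)$.*

*Proof* Let $\sigma^*$ be optimal, and consider the iteration with $\beta\le b(\sigma^*)<2\beta$. Every pattern contributing to $b(\sigma^*)$ is in $P_\beta$. Thus $\sigma^*$ gives a feasible solution of LP$(\beta)$, and $a(\mu)\le a(\sigma^*)$.

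The patterns of $P_\beta$ with $\mu[t]<1/(4N)$ contribute at most $\beta/2$ to the benefit constraint. Let $W(\theta)$ be the total benefit of the patterns of $P_\beta$ with $\mu[t]\ge\theta$. Summing over the values $\theta=2^{-i}$ tried by the algorithm gives $\sum_\theta\theta\,W(\theta)\ge\beta/4$. So one of them satisfies
$$\theta\,W(\theta)=\Omega(\beta/\log n).\tag{5}$$

Let $\sigma$ be sampled with this $\theta$. By Lemma 1(i), a violated constraint has a violated binary projection. Hence (A) shows that $\sigma$ satisfies the mandatory constraints with probability 1, and that
$$\mathbb E[a(\sigma)]=O(\log^{|D|-1}n)\;a(\sigma^*)/\theta.\tag{6}$$

Every pattern counted in $W(\theta)$ is $\theta$-plausible. Let $Z$ be the benefit that $\sigma$ obtains from these patterns, and put $\gamma=c_{|D|}^k$. We have $0\le Z\le W(\theta)$, and $\mathbb E[Z]\ge\gamma W(\theta)$ by (B). It follows that $Z\ge\gamma W(\theta)/2$ with probability at least $\gamma/2$.

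By Markov's inequality, $a(\sigma)>(4/\gamma)\,\mathbb E[a(\sigma)]$ with probability at most $\gamma/4$. By (5) and (6), with probability at least $\gamma/4$ the assignment $\sigma$ is feasible and
$$\frac{a(\sigma)}{b(\sigma)}=O(\log^{|D|}n)\,\frac{a(\sigma^*)}{b(\sigma^*)} .$$
A constant number of repetitions raises this probability to $2/3$. □

## 4 A constant factor for linear costs

Suppose now that the algebras are conservative, so that every subset is a subalgebra. Quotients of conservative algebras are conservative. The following observation lets us dispense with both the random partitions and the levels.

**Lemma 4** *In a conservative algebra, if a class of one congruence meets a class of another, then one contains the other.*

*Proof* Let $X$ be a class of $\alpha$ and $Y$ a class of $\alpha'$. Suppose that $v\in X\cap Y$, $u\in X\setminus Y$ and $w\in Y\setminus X$. The element $p(u,v,w)$ is $\alpha$-equivalent to $p(v,v,w)=w$, so it is not in $X$. It is $\alpha'$-equivalent to $p(u,v,v)=u$, so it is not in $Y$. But it is one of $u,v,w$, a contradiction. □

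**Lemma 5** *In the setting of Theorem 3, suppose that all algebras are conservative. One can sample in polynomial time an assignment $\sigma$ that satisfies (B) and, with probability 1, the following:*

(i) *$(\sigma(x),\sigma(y))\in R$ for every subalgebra $R$ of $A_x\times A_y$ with $\mu[(x,y)\notin R]=0$;*

(ii) *$\mu[x=\sigma(x)]\ge\theta/s!$ for every $x$.*

*Proof* We use induction on $s$; the case $s=1$ is trivial. Delete all values of probability zero. For each congruence $\alpha$ on $A_x$ with fewer than $s$ classes, create the variable $x_\alpha=x/\alpha$. Obtain an assignment $\tau$ of these variables by induction.

Let $F_x$ be the intersection of the classes $\tau(x_\alpha)$ over all these $\alpha$. Apply Lemma 1(i) to the image of $A_x$ in the product of the quotients. Together with (i) for $\tau$, it shows that $F_x\ne\emptyset$. By Lemma 4, $F_x$ is itself one of the classes $\tau(x_\alpha)$. By (ii) for $\tau$, it has probability at least $\theta/(s-1)!$, and so it contains a value of probability at least $\theta/s!$.

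Group the points at distance zero into parts, and give the parts independent uniform priorities. Among the values in $F_x$ of probability at least $\theta/s!$, let $\sigma(x)$ be the one of smallest priority. Then (ii) holds.

For (i), restrict $R$ to the remaining values. Its projections are then all of $A_x$ and $A_y$. If its rank is less than $s$, it is satisfied because $\tau$ respects the isomorphism $\varphi$ of (1). Otherwise $R$ is the graph of an isomorphism $\pi$. This isomorphism preserves probabilities and priorities, and it maps $F_x$ onto $F_y$ by (i) for $\tau$. Hence $\sigma(y)=\pi(\sigma(x))$.

Finally, let $t$ be $\theta$-plausible. By induction, with probability at least $c_{s-1}^{M|t|}$ we have $t(x)\in F_x$ for all variables $x$ of $t$. The argument for Lemma 2(iii) shows that, independently and with probability at least $2^{-s|t|}$, each $t(x)$ has the smallest priority in $A_x$. This gives (B). □

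**Proposition 2** *If $\Gamma$ has a conservative Pixley polymorphism, then LINRATIO$_k(\Gamma)$ has a constant-factor approximation.*

*Proof* Put $s=|D|$. Solve the programs LP$(\beta)$ with the objective $a(\mu)=a_0+\sum_{x,v}a_{x,v}\,\mu[x=v]$. As in Proposition 1, one solution satisfies $a(\mu)/b(\mu)\le2\,\mathrm{opt}$, where $b(\mu)=\sum_tb_t\,\mu[t]$. Define
$$V(\theta)=a_0+\sum_{(x,v):\ \mu[x=v]\ge\theta/s!}a_{x,v},\qquad W(\theta)=\sum_{t:\ \mu[t]\ge\theta}b_t .$$
Then $\int_0^1V(\theta)\,d\theta\le s!\,a(\mu)$ and $\int_0^1W(\theta)\,d\theta=b(\mu)$. So some $\theta\in(0,1]$ has $W(\theta)>0$ and $V(\theta)/W(\theta)\le2\,s!\,\mathrm{opt}$. We can find it among the numbers $\mu[t]$, since raising $\theta$ to the next such number preserves $W$ and does not increase $V$.

Apply Lemma 5 with this $\theta$. The assignment satisfies all constraints, by (i) and Lemma 1(i). It costs at most $V(\theta)$, by (ii). As in Proposition 1, its benefit is $\Omega(W(\theta))$ with constant probability, and repetition finishes the proof. □

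*Proof of Theorem 1(a)* Replace each constraint by its unary factors, which inherit its cost or its mandatory status. This changes the numerator by a factor of at most $r$ and makes it linear. The remaining constraints are unary, so the discriminator preserves them. Apply Proposition 2. □

## 5 Lower bounds

### 5.1 Sparsest cut

In sparsest cut, we are given a graph with edge capacities and demands between pairs of vertices. We seek a cut minimizing its capacity divided by the demand it separates.

*Proof of Theorem 1(b)* The algorithm is given by Proposition 1. For the reduction, take a relation $R\in\Gamma$ that is not a product of unary relations. By Lemma 1(i), its projection on some positions $i\ne j$ is not a product. Write this projection in the form (1). Its rank is at least 2, so we can choose $v,w\in B$ in different classes of $\alpha$.

Create a variable for each vertex. For each edge $xy$, add two $R$-constraints, each with cost equal to the capacity of the edge. One has $x$ in position $i$ and the other has $y$. They share a new variable in position $j$, and all other positions hold distinct new variables. For a demand between $x$ and $y$, give its value as a benefit to each of the patterns $(x=v,\,y=w)$ and $(x=w,\,y=v)$. Set $a_0=0$.

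Given a cut, assign $v$ to one side and $w$ to the other. Both constraints of every uncut edge can be satisfied, so the ratio is at most twice the sparsity.

Conversely, given an assignment, let $S$ be the set of vertices whose values lie in the class of $v$. Each edge leaving $S$ has a violated constraint, and each demand that earns a benefit is separated by $S$. So the sparsity of $S$ is at most the ratio of the assignment. □

### 5.2 Languages without a Pixley polymorphism

Let $\Gamma$ have constants. Then every polymorphism $f$ is *idempotent*, that is, $f(v,\dots,v)=v$. A relation is *invariant* if every polymorphism preserves it. By Geiger's theorem [12], an invariant relation can be defined from $\Gamma$ using conjunction, equality and existential quantification. Hence any fixed invariant relation may be used in mandatory constraints, at the price of auxiliary variables and identifications of variables.

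We first show that, without a Maltsev polymorphism, the obstacle found in [8] always appears. The next lemma is known (see Freese and Valeriote [11]), and we include its short proof.

**Lemma 6** *If $\Gamma$ has constants and no Maltsev polymorphism, then there are an invariant relation $R\subseteq D^2$ and values $v,v',w,w'$ such that $(v,w'),(v',w'),(v',w)\in R$ and $(v,w)\notin R$.*

*Proof* For nonempty $P,Q\subseteq D^2$, say that a ternary polymorphism $f$ *serves* $(P,Q)$ if $f(v,v',v')=v$ for all $(v,v')\in P$ and $f(w',w',w)=w$ for all $(w,w')\in Q$.

Suppose that every pair of singletons is served. We show by induction on $|P|+|Q|$ that every pair is served. Reversing the arguments of $f$ exchanges the roles of $P$ and $Q$, so assume $|P|\ge2$ and take $(v,v')\in P$. Let $f$ serve $(P\setminus\{(v,v')\},Q)$, and let $g$ serve $(\{(v,f(v,v',v'))\},Q)$. By idempotence, the polymorphism
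$$(x,y,z)\mapsto g\bigl(x,\,f(x,y,y),\,f(x,y,z)\bigr)$$
serves $(P,Q)$. Taking $P=Q=D^2$ gives a Maltsev polymorphism, a contradiction.

So some pair $(\{(v,v')\},\{(w,w')\})$ is not served. Let $R$ consist of the pairs $(f(v,v',v'),f(w',w',w))$ over all ternary polymorphisms $f$. This relation is invariant and omits $(v,w)$. The three projection operations give the three required pairs. □

**Proposition 3** *If $\Gamma$ has constants and no Maltsev polymorphism, then RATIO$_2(\Gamma)$ is NP-hard to approximate within $n^{1/2-\epsilon}$ for every $\epsilon>0$, even when all constraints are mandatory and $a_0=1$.*

*Proof* Take $R$ from Lemma 6, and let $H$ be a graph on $m$ vertices. For each vertex $i$, create variables $x_i,y_i$ and give benefit 1 to the pattern $(x_i=v,\,y_i=w)$. For each edge $ij$, require $(x_i,y_j)\in R$.

The vertices that earn a benefit form an independent set, because $(v,w)\notin R$. Conversely, given an independent set, let $(x_i,y_i)$ be $(v,w)$ on it and $(v',w')$ elsewhere. This satisfies all constraints. So the optimal ratio is the reciprocal of the independence number of $H$, which is NP-hard to approximate within $m^{1-\epsilon}$ [27]. The instance has $O(m^2)$ variables. □

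In the remaining case the language expresses linear equations. This is a standard source of hardness for minimization; see Dalmau and Krokhin [9].

**Lemma 7** *Let $\Gamma$ have constants and a Maltsev polymorphism, but no Pixley polymorphism. Then there are a prime $q$, a nonzero vector space $G$ over $\mathbb Z_q$, an invariant set $B\subseteq D$ and a surjection $h:B\to G$ such that*
$$\{(u,v,w)\in B^3:\ h(u)+h(v)+h(w)=g\}$$
*is invariant for every $g\in G$.*

*Proof* Consider the variety generated by $D$ with all polymorphisms as operations. It has a Maltsev term, so its congruences permute and its congruence lattices are modular. By Pixley's theorem [22], a variety has a Pixley term if and only if it is congruence permutable and congruence distributive. So our variety is not congruence distributive. A modular meet-semidistributive lattice is distributive, so the variety is not congruence meet-semidistributive either.

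By [17, Theorem 9.10], the variety admits the unary or the affine type. For a finite idempotent algebra, this implies that some quotient of a subalgebra is strictly simple and of one of these types [26]. Such a quotient is either a two-element set whose operations are projections, or an affine algebra on a nonzero finite vector space [24]. The Maltsev term excludes the first possibility.

Let $h:B\to G$ be the quotient map, and regard $G$ as a vector space over its prime field. Every operation on $G$ has the form $\sum_i e_i(x_i)$, where the $e_i$ are group endomorphisms that sum to the identity. Such an operation preserves the equation $x+y+z=g$. Hence the preimage of this equation under $h$ is invariant. □

**Proposition 4** *Under the hypotheses of Lemma 7, RATIO$_k(\Gamma)$ is strongly inapproximable, even when $b\equiv1$ and all non-mandatory constraints have the form $x=v_0$ for a single value $v_0$.*

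*Proof* Consider a consistent linear system over $\mathbb Z_q$ in which some variables are *marked*. Its *weight* is the least number of nonzero marked variables in a solution.

By Håstad's theorem [15], given $m$ linear equations over $\mathbb Z_q$, it is NP-hard to distinguish whether some assignment violates at most $m/8$ of them or every assignment violates at least $m/4$. Add a marked slack variable to each equation. We obtain a consistent system $\Sigma$ whose weight is at most $\omega=m/8$ in the first case and at least $2\omega$ in the second.

We amplify this gap by a product construction in the style of Arora et al. [1]. Let $\Sigma_1=\Sigma$. To obtain $\Sigma_{i+1}$ from $\Sigma_i$, add for each marked variable $x$ a new copy of $\Sigma$ with its right-hand sides multiplied by $x$. Keep only the marks in the new copies.

The new system is linear and consistent. The copy attached to $x$ has weight zero if $x=0$. If $x\ne0$, scaling shows that it has the weight of $\Sigma$. Hence the weight of $\Sigma_i$ is the $i$th power of the weight of $\Sigma$. The system $\Sigma_i$ has size $m^{O(i)}$ and gap $2^i$. With polynomially many unmarked auxiliary variables, it can be written using only equations $x+y+z=c$ and $x=0$, since these define negation and addition.

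Fix a nonzero $g_0\in G$ and read the system over $G$, replacing each right-hand side $c$ by $cg_0$. This does not change the weight. Indeed, solutions pass from $\mathbb Z_q$ to $G$ by multiplication with $g_0$, and back through any linear functional that sends $g_0$ to 1. Neither map creates a nonzero entry.

Choose $v_0\in B$ with $h(v_0)=0$, and require all variables of the system to lie in $B$. Impose the ternary equations through Lemma 7, and the equations $x=0$ as mandatory constraints $x=v_0$. For each marked variable, add the constraint $x=v_0$ with cost 1. Set $a_0=0$, and give benefit 1 to the empty pattern only.

Applying $h$ to a feasible assignment gives a solution with at most as many nonzero marked variables as its cost. Conversely, any solution lifts through $h$, with 0 lifted to $v_0$. So the optimum equals the weight of $\Sigma_i$.

Finally, for $0<\epsilon<1$ take $i=\lceil\log m\rceil^{\lceil1/\epsilon\rceil}$. The reduction runs in quasi-polynomial time, and
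$$\log^{1-\epsilon}n=O\bigl((i\log m)^{1-\epsilon}\bigr)=O\bigl(i^{1-\epsilon^2}\bigr).$$
For large $m$ this is less than $i$, so a $2^{\log^{1-\epsilon}n}$-approximation would distinguish the two cases. □

Theorem 1(c) follows from Propositions 3 and 4.

*Proof of Theorem 2* The algorithm is given by Proposition 2. Suppose that $\Gamma$ has no conservative Pixley polymorphism, and let $\Gamma'$ be $\Gamma$ together with all unary relations. The polymorphisms of $\Gamma'$ are the conservative polymorphisms of $\Gamma$, so Proposition 3 or Proposition 4 applies to $\Gamma'$.

The instances in both propositions have linear numerators. In both, a feasible assignment $\sigma_0$ is easy to find, from a single vertex or by Gaussian elimination. It remains to remove the mandatory unary constraints. Give each value they forbid a cost larger than $(a(\sigma_0)/b(\sigma_0))\sum_tb_t$. An assignment that uses such a value is worse than $\sigma_0$ and can be replaced by it. We obtain an equivalent instance of LINRATIO$_k(\Gamma)$. □

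## 6 Final remarks

The algorithms use neither constants nor the assumption $k\ge2$. The classification does depend on the latter. For example, the relation $x\le y$ on $\{0,1\}$ has no Maltsev polymorphism, yet for $k=1$ its ratio problem can be solved exactly by parametric minimum cut. The theorem of [8] is also not covered by ours, since it places all costs and benefits on the value 1. A classification for each prescribed family of benefit patterns remains open.

We have not optimized the exponent in Theorem 1(b), and better ratios are known for particular problems such as sparsest cut [2]. The rounding loses one logarithm each time the domain size drops. We do not know whether a single exponent works for all languages with a Pixley polymorphism.

Finally, the case $\theta=1$ of Theorem 3 gives an $O(\log^{|D|-1}n)$-approximation for the weight of the violated constraints in every such language. This minimization problem has polylogarithmic approximations for other languages too, such as 2-SAT [16]. It would be interesting to know whether the recursion on charts extends to all languages with a majority polymorphism.
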